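# Verified Integration of Parallel Agent Edits Without a Dependency Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Edits that improve a shared artifact one at a time may damage it when applied together. Li, Demidovich, and Richtárik showed that a coordinator given the dependency graph $G$ of the objective can retain a $1/\chi_f(G)$ fraction of the total verified gain. We prove a stronger guarantee for a coordinator that is given no graph. For an arbitrary objective on $m$ blocks, with interactions of any order, it retains a $1/\chi_f(G^-)$ fraction, where $G^-\subseteq G$ contains only the pairs of proposals that can harm each other. It spends $O(\log m)$ evaluations per such pair. A weighted version comes arbitrarily close to the best guarantee allowed by the strengths of the interactions, which can exceed the chromatic guarantee by a factor of order $m$. Repeated integration keeps the known geometric rate, and the total cost of discovering interactions is bounded independently of the number of rounds. We also show that the evaluation cost is nearly optimal, even against randomized coordinators. Bipartite instances need only $O(m\log m)$ evaluations, whereas any fixed bound $\chi_f(G)\le\kappa$ with $\kappa>2$ requires $\Omega(m^2)$. For every $\varepsilon>0$, a lower bound of $m^{2-\varepsilon}$ persists when $\chi_f(G)\le m^\varepsilon$ and the coordinator may lose an additional polynomial factor.

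## 1 Introduction

A team of agents can edit many components of an artifact at once, but someone must decide which edits to keep. Li, Demidovich, and Richtárik [15] call this decision *verified proposal integration*. Their coordinator receives the gain of each edit in isolation and a certificate listing the components that may interact. It retains a $1/\chi_f(G)$ fraction of the summed gains, where $\chi_f(G)$ is the fractional chromatic number of the certified graph.

The certificate is a demanding input. One missing edge can void the guarantee, and one check that reads every component makes the graph complete. Small experiments cannot replace it either. Suppose that three agents each speed up a module by adding a cache, and that memory suffices for two caches. Every edit passes alone and every pair passes, yet the three together fail.

We ask how much gain can be retained when the coordinator can evaluate the objective but knows nothing about its structure. Recovering the graph is out of reach, since a penalty attached to one unknown combination of edits takes exponentially many evaluations to detect. We show that recovery is unnecessary. A candidate that falls short of its predicted gain contains a harmful pair, and bisection finds one. Collecting these pairs leads to a better guarantee than the certificate provides.

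**Contributions.**

- We remove the certificate from the main theorem of [15] and replace $G$ by the subgraph of harmful interactions. A weighted version nearly attains the exact worst-case value for every prescribed set of gains and interaction strengths (Sections 2–3).
- We obtain the convergence rate of [15] without a certificate. Beyond singleton verification, each round needs one evaluation, and each discovered edge is paid for once (Section 4).
- We determine the worst-case evaluation cost up to a logarithmic factor. It is quadratic as soon as $\chi_f(G)$ may exceed two, and remains almost quadratic under a small polynomial relaxation of the guarantee (Section 5).

**Related work.** Besides [15], the closest work is by Ilin and Richtárik [14]. When every factor involves at most two blocks, their Proposition 4 bounds retention by the ordinary chromatic number of the graph of conflicting proposals. They also observe that about $m^2/2$ pair evaluations then determine the whole gain function. For pairwise objectives, this already gives a certificate-free rule. Our guarantee covers interactions of every order, with a cost governed by the number of harmful pairs. Our lower bounds show that their quadratic cost is unavoidable in the worst case.

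Linkage learning detects dependencies through second differences, typically for factors of bounded order [13, 19]. Bisection is a standard way to locate an interaction or a hidden edge [2, 19], and adding constraints only when a candidate violates them is the implicit hitting set approach [7]. Dependency graphs that record only one sign of interaction appear in the supermodular degree of Feige and Izsak [11]. Our algorithms combine these ideas.

Quadratic lower bounds for exact independent set and coloring problems are known in distributed computing [6]. Assadi, Sundaresan, and Yazdanyar [3] prove near-quadratic bounds for approximate coloring in one-pass streams. Our lower bounds instead concern adaptive, exact, real-valued evaluations. Linear algebra and random edge weights have been used for such measurements in [8, 12]. Our constructions draw on Toft's dense critical graphs [20], the convexity behind Behrend's sets and dense Ruzsa–Szemerédi graphs [1, 4], consistency graphs [10], and locally random linear systems [5].

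## 2 Problem Formulation

**Blocks and proposals.** We use the model of [15]. An artifact $x$ lies in a finite product $\mathcal X=\prod_{b=1}^m\mathcal X_b$, with $m\ge2$. A loss $F:\mathcal X\to\mathbb R$ can be evaluated exactly at any point. Each block $b\in V=[m]$ carries one proposal. A missing or non-improving proposal is replaced by the *null* proposal, which leaves its block unchanged.

Let $x^S$ be the result of applying the proposals in $S\subseteq V$, and put
$$
f(S)=F(x)-F(x^S),\qquad g_b=f(\{b\})\ge0,\qquad g(S)=\sum_{b\in S}g_b .
$$
The gains $g_b$ are known from singleton verification. We count only the evaluations made after that step.

**Dependency structure.** A factorization $F(x)=\sum_a\ell_a(x_{N(a)})$ defines a graph $G$ that joins two blocks if some scope $N(a)$ contains both. Throughout, $G$ is the graph of any such factorization, and the coordinator is not told it. Scopes may have any size.

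For a graph $H$ on $V$, let $\alpha_g(H)$ be the largest value of $g(I)$ over independent sets $I$. The number $\chi_f(H)$ is the least total of weights $\lambda_I\ge0$ on independent sets that cover each vertex with weight at least one. Since $\sum_I\lambda_Ig(I)\ge g(V)$, we have the averaging bound used in [15]:
$$
\alpha_g(H)\ge g(V)/\chi_f(H). \tag{1}
$$

**Harmful interactions.** For distinct $b,c$ and $T\subseteq V\setminus\{b,c\}$, define
$$
h_{bc}(T)=f(T+b)+f(T+c)-f(T+b+c)-f(T),
$$
where $T+b$ means $T\cup\{b\}$. This is the amount by which $b$ lowers the marginal gain of $c$ in the presence of $T$. The *harm* of the pair is
$$
\xi_{bc}=\max\{0,\ \max_T h_{bc}(T)\}.
$$
The *harm graph* $G^-$ consists of the pairs with $\xi_{bc}>0$. A factor that omits $b$ or $c$ contributes zero to $h_{bc}$, so $G^-\subseteq G$. For any weights $\theta$ on pairs, we write $\theta(S)=\sum_{\{b,c\}\subseteq S}\theta_{bc}$.

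For the cache example, add a fourth, unrelated edit and take
$$
f(S)=|S|-5\cdot\mathbf 1[\{1,2,3\}\subseteq S]. \tag{2}
$$
Both graphs consist of a triangle and an isolated vertex, although no pair evaluation shows an interaction.

**Pairwise instances.** Given $g_b>0$ and $\xi_{bc}\ge0$, the binary loss $F(z)=-\sum_b g_bz_b+\sum_{b<c}\xi_{bc}z_bz_c$ with base $z=0$ gives
$$
f(S)=g(S)-\xi(S). \tag{3}
$$
Its harms are the prescribed $\xi_{bc}$, and $G=G^-$. Suppose that all gains equal one and all nonzero harms are at least one. Then deleting an endpoint of an edge inside $S$ never lowers $f(S)$, so $\max_S f(S)$ is the independence number of $G$.

## 3 Certificate-Free Integration

An evaluation below the predicted value does not say which proposals are responsible. The following lemma extracts a responsible pair, whatever the order of the interaction.

**Lemma 1 (Witness search).** *Let $\theta$ be nonnegative weights on pairs, and suppose an evaluation shows $f(S)<g(S)-\theta(S)$. At most $3\lceil\log_2m\rceil$ further evaluations find distinct $b,c\in S$, a set $T$, and the value $h_{bc}(T)$, with $h_{bc}(T)>\theta_{bc}$.*

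*Proof.* Write $S=\{b_1,\dots,b_s\}$ and $S_j=\{b_1,\dots,b_j\}$. Put
$$
u_j=f(S_j)-g(S_j)+\theta(S_j).
$$
Then $u_1=0$ and $u_s<0$. Bisect while keeping a nonnegative left value and a negative right value. This finds $j$ with $u_{j-1}\ge0>u_j$ and needs no monotonicity.

Set $c=b_j$, and for $0\le i<j$ put
$$
v_i=f(S_i+c)-f(S_i)-g_c+\sum_{l\le i}\theta_{b_lc}.
$$
Then $v_0=0$ and $v_{j-1}=u_j-u_{j-1}<0$. A second bisection finds $i$ with $v_{i-1}\ge0>v_i$. Hence
$$
0>v_i-v_{i-1}=\theta_{b_ic}-h_{b_ic}(S_{i-1}).
$$
Each bisection takes at most $\lceil\log_2m\rceil$ steps. A step costs one evaluation in the first and two in the second. ∎

**Integration with discovered edges.** The coordinator treats every pair as harmless until it finds a witness against it.

> **Algorithm 1: Certificate-Free Integration**
>
> *Input:* gains $g$ and a graph $H$ on $V$, initially without edges.
>
> 1. Choose an independent set $I$ of $H$ that maximizes $g(I)$.
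> 2. Evaluate $f(I)$. If $f(I)\ge g(I)$, return $I$.
> 3. Apply Lemma 1 to $I$ with $\theta=0$, add the resulting pair to $H$, and go to step 1.

**Theorem 2 (Certificate-free gain retention).** *For every loss and every collection of proposals, Algorithm 1 returns a set $I$ with*
$$
f(I)\ \ge\ \alpha_g(G^-)\ \ge\ \frac{g(V)}{\chi_f(G^-)}\ \ge\ \frac{g(V)}{\chi_f(G)} .
$$
*It makes at most $1+|E(G^-)|\,(1+3\lceil\log_2m\rceil)$ evaluations.*

*Proof.* Every added pair has positive harm, so $H\subseteq G^-$ throughout. The pair is new because it lies in an independent set of $H$. Step 3 therefore runs at most $|E(G^-)|$ times, which gives the evaluation bound. At termination,
$$
f(I)\ge g(I)=\alpha_g(H)\ge\alpha_g(G^-).
$$
The other inequalities follow from (1) and $G^-\subseteq G$. ∎

The safe rule of [15] gains at most $\alpha_g(G)$, so Algorithm 1 does at least as well on every instance, for every valid certificate. One more evaluation compares its output with the full union and gives the same statement for the optimistic rule of [15].

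In example (2), the full set fails and the witness is the pair $\{2,3\}$. The next candidate has gain three and is optimal. Both rules of [15] gain at most two.

Step 1 is NP-hard in general. Some such cost is inherent, since even with a certificate it is NP-hard to retain a constant fraction on three-colorable graphs [18]. If step 1 instead takes the heaviest class of a greedy coloring of $H$, the algorithm runs in polynomial time and retains a $1/(d+1)$ fraction, where $d$ is the maximum degree of $G^-$.

**Weak interactions.** The harm graph treats a negligible interaction like a destructive one. To account for strength, define
$$
\Phi=\max_{S\subseteq V}\,\{g(S)-\xi(S)\}\ \ge\ \alpha_g(G^-).
$$

**Theorem 3 (Strength-aware gain retention).** *Among all instances with prescribed positive gains $g$ and harms $\xi$, the least possible value of $\max_S f(S)$ is exactly $\Phi$. For each $\varepsilon\in(0,1/2)$, a deterministic coordinator that knows neither $G$ nor $\xi$ returns a set $S$ with*
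$$
f(S)\ge\max\{\alpha_g(G^-),\ (1-2\varepsilon)\Phi\},
$$
*using $O\big(1+|E(G^-)|\,\varepsilon^{-1}\log(m/\varepsilon)\log m\big)$ evaluations.*

*Proof.* Lemma 1 with $\theta=\xi$ shows that $f(S)\ge g(S)-\xi(S)$ for every $S$. Instance (3) attains equality. This proves the first claim.

For the algorithm, discard null proposals and let $\gamma_{bc}=\min\{g_b,g_c\}>0$. Start with $\theta=0$. Choose $S$ maximizing $g(S)-\theta(S)$, and return it if $f(S)\ge g(S)-\theta(S)$. Otherwise obtain a witness $(b,c,T)$, set
$$
\theta_{bc}\leftarrow\max\{(1+\varepsilon)h_{bc}(T),\ \varepsilon\gamma_{bc}/m\},
$$
and repeat.

Only edges of $G^-$ are updated. The first update makes $\theta_{bc}$ at least $\varepsilon\gamma_{bc}/m$, and each later one multiplies it by more than $1+\varepsilon$. Once $\theta_{bc}>\gamma_{bc}$, no maximizer contains both $b$ and $c$. Each pair is thus updated at most $2+\log_{1+\varepsilon}(m/\varepsilon)$ times, which gives the evaluation bound.

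The returned gain is at least $\max_S\{g(S)-\theta(S)\}$ for the final $\theta$. This is at least $\alpha_g(G^-)$, because $\theta$ vanishes outside $G^-$.

Now let $S^\star$ attain $\Phi$. Deleting a member cannot help, so $g_b\ge\sum_{c\in S^\star\setminus\{b\}}\xi_{bc}$ for all $b\in S^\star$. Summing gives $g(S^\star)\ge2\xi(S^\star)$, and hence $g(S^\star)\le2\Phi$. Since $\theta_{bc}\le(1+\varepsilon)\xi_{bc}+\varepsilon(g_b+g_c)/(2m)$,
$$
\theta(S^\star)\le(1+\varepsilon)\xi(S^\star)+\varepsilon\Phi .
$$
Keep each member of $S^\star$ independently with probability $p=1/(1+\varepsilon)$. The expected value of $g-\theta$ on the resulting set is
$$
p\,g(S^\star)-p^2\theta(S^\star)\ge p\Phi-p^2\varepsilon\Phi\ge(1-2\varepsilon)\Phi .
$$
The maximum of $g-\theta$ is at least this expectation. ∎

For example, take (3) with $m\ge3$, unit gains, and $\xi_{bc}=4/m$ for all pairs. Both graphs are complete and the full union has negative gain, so both rules of [15] gain one. Keeping each proposal with probability $1/4$ shows that $\Phi\ge m/8$.

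## 4 Global Convergence Without a Certificate

An edge discovered in one round belongs to $G$ in every later round. The coordinator can therefore keep $H$ when the artifact and the proposals change.

Let $\Delta(x)=F(x)-\min F$. Write $g^k$ for the gains in round $k$ and $\mathcal H_k$ for the history before that round. The local-improvement, error-bound, and assignment conditions of [15, Section 4] give constants $\mu,a\in[0,1]$ with
$$
\mathbb E[g^k(V)\mid\mathcal H_k]\ge\mu a\,\Delta(x^k). \tag{4}
$$
This inequality is all that we need from them.

**Corollary 4 (Geometric convergence).** *Run Algorithm 1 in every round, keeping $H$ between rounds. If (4) holds and $x^0$ is deterministic, then*
$$
\mathbb E[\Delta(x^K)]\le\Big(1-\frac{\mu a}{\chi_f(G)}\Big)^K\Delta(x^0).
$$
*The first $K$ rounds use at most $K+|E(G)|\,(1+3\lceil\log_2m\rceil)$ evaluations in total.*

*Proof.* We have $H\subseteq G$ at all times, so round $k$ gains at least $g^k(V)/\chi_f(G)$. By (4),
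$$
\mathbb E[\Delta(x^{k+1})\mid\mathcal H_k]\le(1-\mu a/\chi_f(G))\,\Delta(x^k).
$$
Take expectations and iterate. Each round has one successful evaluation in step 2, and each unsuccessful one adds a new edge of $G$. ∎

This is the rate of [15, Theorem 5] for an optimal fractional coloring of the best valid certificate. The optimistic rule of that paper also makes one evaluation per round beyond singleton verification. In this count, the certificate saves only an additive term independent of $K$.

## 5 The Cost of Evaluation

Call a possibly randomized coordinator *$(\kappa,\rho)$-retaining* if, on every instance with $m$ blocks and $\chi_f(G)\le\kappa$, it returns a set with $f(S)\ge\rho\,g(V)$ with probability at least $2/3$. It may depend on $\kappa$. Its *cost* is the largest number of evaluations that it makes on such an instance. Algorithm 1 is $(\kappa,1/\kappa)$-retaining for every $\kappa$, at cost $O(m^2\log m)$.

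**Exact answers.** A single real number can encode many edges. Random penalties on widely separated scales limit each evaluation to revealing one new nonzero penalty.

**Lemma 5 (Masking).** *Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^D$, and let $\delta\in(0,1)$. There are scales $L_1,\dots,L_D\ge1$ with the following property. For a set $Z\subseteq[D]$ of active coordinates, let $\zeta_j$ be independent and uniform on $[L_j,2L_j]$ for $j\in Z$, and zero otherwise. Every algorithm that adaptively reads at most $q$ values $\lambda(\zeta)$, $\lambda\in\mathcal L$, has a simulator that only probes whether coordinates are active. For every $Z$, the simulator probes at most $q$ distinct active coordinates, and the two output distributions are within total variation distance $\delta$.*

*Proof.* Fix the algorithm's random choices. The simulator draws independent $u_j$, uniform on $[L_j,2L_j]$. It maintains a set of *pivots* $j$, each with a form $\varrho_j(\zeta)=\zeta_j+\sum_{i<j}c_{ji}\zeta_i$.

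Given a requested form, it repeatedly probes the largest index $j$ with a nonzero coefficient.

- If $j$ is inactive, it deletes that term.
- If $j$ is a pivot, it cancels the term by subtracting a multiple of $\varrho_j$.
- Otherwise, it makes $j$ a pivot, takes the normalized remaining form as $\varrho_j$, and stops.

It also stops if no term remains. On vectors supported on $Z$, the request is now expressed as a linear combination of the $\varrho_j$. The simulator answers with the same combination of the $u_j$. Each request creates at most one pivot, and every probed active coordinate is a pivot.

Each $\varrho_j$ is determined by $Z$ and a sequence of at most $D$ forms from $\mathcal L$. Thus all $|c_{ji}|$ are bounded by some $C\ge1$ depending only on $\mathcal L$. Set $L_1=1$ and $L_j=4CD^2L_{j-1}/\delta$.

Fix $Z$ and regard $u$ as a point of the box $\mathcal B=\prod_{j\in Z}[L_j,2L_j]$. Define $\zeta=\Psi(u)$, supported on $Z$, by solving the triangular system
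$$
\varrho_j(\zeta)=u_j\ \text{ for pivots }j,\qquad \zeta_j=u_j\ \text{ for the other }j\in Z.
$$
The true answers at $\zeta$ equal the simulated answers at $u$. Hence $\zeta$ determines the requests, the forms $\varrho_j$, and finally $u$, so $\Psi$ is injective. On each of the finitely many regions where the request sequence is fixed, $\Psi$ is linear with determinant one. Therefore $\Psi$ preserves volume.

With probability at least $1-\delta$, every $u_j$ is at distance at least $\delta L_j/(2D)$ from the ends of its interval. In that event, induction on $j$ gives $\Psi(u)\in\mathcal B$: the first coordinate does not move, and for $j>1$,
$$
|\zeta_j-u_j|\le2CDL_{j-1}=\delta L_j/(2D).
$$
The law of $\Psi(u)$ is thus within $\delta$ of the uniform law on $\mathcal B$. ∎

**The threshold at two.** For a bipartite graph, a spanning forest determines a coloring. No comparable shortcut exists above two.

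**Theorem 6 (Evaluation threshold).** *There is a deterministic $(2,1/2)$-retaining coordinator of cost $O(m\log m)$. For every fixed integer $r\ge1$ and $\kappa=2+1/r$, every $(\kappa,1/\kappa)$-retaining coordinator has cost $\Omega_r(m^2)$, even on pairwise instances.*

*Proof.* If $\chi_f(G)\le2$, then $G$ is bipartite. In step 1 of Algorithm 1, take the heavier side of each component of $H$, so that $g(I)\ge g(V)/2$. A witness cannot lie within one component, since it would close an odd cycle in $G$. Hence at most $m-1$ witnesses are found.

For the lower bound, let $C$ be the cycle on $\mathbb Z_{2r+1}$. Walks of length $2r-1$ in $C$ have displacements $\pm1,\pm3,\dots,\pm(2r-1)$. Such a walk therefore joins two vertices exactly when they are distinct.

Fix an odd $\ell\ge2r+1$. Take a cycle $c_1,\dots,c_\ell$, and join each $c_i$ to a new vertex $a_i$ by a path of length $2r-1$. Take a second, primed copy of this graph, and add all $\ell^2$ *cross edges* $a_ia'_j$. Call the result $W$. It has $4r\ell$ vertices and is a subdivision of Toft's graph [20].

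There is no homomorphism $W\to C$. Indeed, two distinct vertices of $C$ have at most one common neighbor, so all $a_i$ or all $a'_j$ would have the same image. The attached odd cycle would avoid that image and hence map to a path, which is impossible.

Deleting any cross edge $a_ia'_j$ permits a homomorphism $\psi$. Send $a_i$ to $0$ and the other unprimed path ends to $2$. Send $a'_j$ to $3$ and the other primed path ends to $1$. Wind the first cycle once around $C$, inserting back-and-forth steps so that only $c_i$ maps to $2$. Map the second cycle similarly, so that only $c'_j$ maps to $1$. Every connecting path now has distinct images at its ends and can be completed.

The proposals are the $m_0=4r(2r+1)\ell$ vertices of the Cartesian product $W\square C$, with unit gains. Its edges join $(v,t)$ to $(v,t\pm1)$, and $(v,t)$ to $(w,t)$ for $vw\in E(W)$. In (3), give all copies of a cross edge $e$ the harm $\zeta_e$, and all other edges harm one. Draw $\zeta$ as in Lemma 5, with $\delta=1/12$ and the forms that occur in $f(S)$, $S\subseteq V$.

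If one cross edge is inactive, $(v,t)\mapsto\psi(v)+t$ is a homomorphism from $G$ to $C$. Hence $\chi_f(G)\le\chi_f(C)=\kappa$.

If all cross edges are active, every set has gain less than $m_0/\kappa=r|V(W)|$. Otherwise, some independent set would meet every copy of $C$ in $r$ vertices. The independent $r$-sets of $C$ are $J_t=\{t,t+2,\dots,t+2r-2\}$, and $J_t\cap J_{t'}=\emptyset$ exactly when $t'-t=\pm1$. We would thus obtain a homomorphism $W\to C$.

Run a coordinator of cost $q$ for at most $q$ evaluations. If it returns a set, evaluate that set and accept if its gain is at least $m_0/\kappa$. This test never accepts when all cross edges are active. It accepts with probability at least $2/3$ when a uniformly chosen one is inactive. In the first case, its simulator probes at most $q+1$ coordinates. The second case differs only if the inactive edge is among them. Thus
$$
(q+1)/\ell^2\ge2/3-2\delta=1/2 .
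$$
For a given $m$, choose the largest admissible $\ell$ with $m_0\le m$ and pad with null proposals. ∎

These instances have $O_r(\ell^2)$ edges, so the linear dependence on the number of edges in Theorem 2 is also necessary. For $\kappa=2+1/r$ with $r\ge2$, the optimal cost is exactly $\Theta_r(m^2)$. In that range $G$ has no triangles, all factors are pairwise, and $\binom m2$ evaluations suffice.

**Approximate retention.** The preceding lower bound rests on a difference of one unit of gain. It leaves open that a constant-factor relaxation could bring the cost down to about $m\,\mathrm{poly}(\kappa)$. The next theorem excludes this, even for a polynomial relaxation.

**Theorem 7 (Robust evaluation lower bound).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all sufficiently large $m$, there is $\kappa\le m^\varepsilon$ for which every $(\kappa,m^{-c}/\kappa)$-retaining coordinator has cost at least $m^{2-\varepsilon}$. This holds even on pairwise instances with gains in $\{0,1\}$.*

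The proof is in the appendix. It builds almost $m$ candidate solutions, each of which takes almost $m$ evaluations to check, and shows that no other solution has large gain.

The quadratic barrier does disappear if a whole additional factor of $\kappa$ may be lost. The following bound uses the halving method [16]. Its exponents match a trade-off obtained in [3] for coloring in random-order streams.

**Proposition 8 (Retention–cost trade-off).** *For every integer $t\ge2$ and $\varepsilon\in(0,1)$, there is a deterministic $(\kappa,(1-\varepsilon)\kappa^{-t})$-retaining coordinator of cost $O(\kappa\,m\,(m/\varepsilon)^{1/t}\log m)$, for losses with interactions of any order.*

*Proof.* Let $H$ contain the witnesses found so far. Let $\mathcal V$ be the family of its independent sets $I$ with $g(I)\ge g(V)/\kappa$. This family is nonempty by (1). Let $p_b$ and $p_{bc}$ be the fractions of its members containing $b$ and $\{b,c\}$. Call a pair *rare* if $p_{bc}<\delta:=(\varepsilon/m)^{1/t}/\kappa$.

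Intersect $t$ independent uniform members of $\mathcal V$, and delete both ends of every rare pair in the intersection. Block $b$ survives with probability at least $p_b^t-m\delta^t$. Since $\sum_bg_bp_b\ge g(V)/\kappa$, Jensen's inequality shows that the expected surviving weight is at least $(1-\varepsilon)\kappa^{-t}g(V)$.

Some set $S$ without rare pairs therefore has at least this weight. Find one by enumeration, and return it if $f(S)\ge g(S)$. Otherwise add the witness from Lemma 1 to $H$. This removes at least a $\delta$ fraction of $\mathcal V$. As $1\le|\mathcal V|\le2^m$, it happens at most $m/\delta$ times. ∎

## 6 Conclusion

The fractional-coloring guarantee for verified integration needs no dependency certificate. Failed candidates reveal enough structure to attain it, with the dependency graph replaced by the harm graph, and their values support a nearly optimal guarantee in terms of interaction strengths. Dispensing with the certificate costs quadratically many evaluations in the worst case, up to a logarithm, and this cost is paid only once over a run.

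The results count exact evaluations. Witness searches are adaptive, so a round that discovers edges has more sequential verification stages than the rules of [15]. It remains open how few stages suffice for interactions of arbitrary order, and whether the logarithmic gap between Theorems 2 and 6 can be closed in general.

## Appendix A: Proof of Theorem 7

We use two standard tail bounds. If $Y$ is binomial with mean $\mu$, then
$$
\Pr[Y\le(1-\delta)\mu]\le e^{-\delta^2\mu/2}\quad(0<\delta<1),\qquad \Pr[Y\ge2\mu]\le e^{-\mu/3}.
$$
If a function of $B$ independent variables changes by at most one when one variable changes, each one-sided deviation of size $t$ from its mean has probability at most $e^{-2t^2/B}$ [17].

Applying the latter bound to the Hamming distance from a set shows the following. If two subsets of a $B$-fold product space are at distance at least $t$, then one of them has measure at most $e^{-t^2/(2B)}$.

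Fix $\eta=\varepsilon/25$. Constants below may depend on $\eta$.

### A.1 A finite system of partitions

A *fiber* of a map is the preimage of one value.

**Lemma 9 (Base system).** *There are finite sets $\Omega_0,\Sigma$ and a finite indexed family $X$ of maps $\Omega_0\to\Sigma$ with these properties.*

1. *We have $2\le|\Sigma|\le|\Omega_0|^\eta$ and $|\Omega_0|^{1-\eta}\le|X|\le|\Omega_0|$. Every map takes all values equally often.*
2. *If one fiber is chosen from each map and the chosen fibers intersect pairwise, they have a common point.*
3. *For each $\omega\in\Omega_0$, some matching on $X$ covers all but at most $\eta|X|$ maps, and the fibers through $\omega$ of any two matched maps meet only in $\omega$.*

*Proof.* Let $d=\lceil4/\eta\rceil$ and $M=\lceil4d/\eta\rceil$. Take $N$ large, and put $P=dN^2$, $\Omega_0=[N]^d\times\mathbb Z_P$, and $\Sigma=[N]\times\mathbb Z_P$. For $w\in[M]^d$ and $l\in[MN]^d$, let
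$$
Q(a)=\sum_{j=1}^d(w_ja_j^2-2l_ja_j).
$$
For each such $Q$ and each $i\in[d]$, include the map
$$
\phi_{i,Q}(a,t)=(a_i,\ t+Q(a)\bmod P).
$$
Then $|\Omega_0|=dN^{d+2}$, $|\Sigma|=dN^3$, and $|X|=dM^{2d}N^d$. Property 1 holds for large $N$.

For property 2, all chosen fibers with the same $i$ must prescribe the same first entry $a_i$. This defines $a\in[N]^d$. Write the chosen value of $\phi_{i,Q}$ as $(a_i,\,t_{i,Q}+Q(a))$.

Suppose the coefficients of $Q$ and $Q'$ agree outside coordinate $i$, and let $i'$ be arbitrary. A common point $(b,t)$ of the chosen fibers of $\phi_{i,Q}$ and $\phi_{i',Q'}$ has $b_i=a_i$. Thus $(Q'-Q)(b)=(Q'-Q)(a)$, which gives $t_{i,Q}=t_{i',Q'}$. Taking $Q'=Q$ shows that $t_{i,Q}$ does not depend on $i$. Changing one coordinate at a time then shows that it is a constant $t^\star$. The point $(a,t^\star)$ lies in all chosen fibers.

For property 3, let $\omega=(a,t)$. When $w_1$ is odd, match $(i,w,l)$ to $(i,w+\mathbf 1,l+a)$ if the latter is in range. Every index with $2\le w_j\le M-1$ and $N<l_j\le(M-1)N$ for all $j$ is matched. The unmatched fraction is therefore at most $4d/M\le\eta$.

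For a matched pair, $(Q'-Q)(b)-(Q'-Q)(a)=\|b-a\|^2$. A common point $(b,t')$ of the two fibers through $\omega$ hence satisfies $\|b-a\|^2\equiv0\pmod P$. Since $\|b-a\|^2<P$, we get $b=a$ and then $t'=t$. ∎

### A.2 Cells and their intersections

For a large integer $B$, put
$$
\Omega=\Omega_0^B,\qquad n=|\Omega|,\qquad U=|X|^B\in[n^{1-\eta},n],\qquad \kappa_1=|\Sigma|^B\le n^\eta .
$$
A *cell* specifies a map and one of its fibers in each of the $B$ positions. We regard it as the product of these fibers, while distinguishing cells with different specifications. There are $U\kappa_1$ cells. Each has measure $1/\kappa_1$, and each point lies in exactly $U$ of them.

Two cells *touch* if they intersect and, in at least $(1-4\eta)B$ positions, their fibers meet in a single point. No cell touches itself. Set $\beta=\min\{\eta/|X|,\eta^2/2\}$.

**Lemma 10 (Large intersecting families).** *Let $I$ be a family of more than $2e^{-\beta B}U$ pairwise intersecting cells. Then $I$ contains a touching pair. Moreover, there is $\omega^\star\in\Omega$ such that every common point of any touching pair in $I$ is within Hamming distance $5\eta B$ of $\omega^\star$.*

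*Proof.* In a given position, each map occurs in $I$ with at most one fiber. We may thus identify $I$ with a subset of $X^B$. Call a position *full* if every map occurs there. Fewer than $\eta B$ positions are not full, since otherwise
$$
|I|\le(1-1/|X|)^{\eta B}U\le e^{-\beta B}U .
$$

In a full position $j$, Lemma 9 gives a point $\omega_j^\star$ common to all fibers that occur. Choose the remaining coordinates of $\omega^\star$ arbitrarily. If two fibers in a full position meet in one point, that point is $\omega_j^\star$. This proves the second claim.

For full $j$, let $\pi_j$ exchange the maps matched by Lemma 9 for $\omega_j^\star$ and fix the rest. For other $j$, let $\pi_j$ be the identity. Their product $\pi$ is a bijection of $X^B$.

Remove from $I$ the tuples with an unmatched map in more than $2\eta B$ full positions. These have measure at most $e^{-2\eta^2B}\le e^{-\beta B}$. The remaining set $I'$ has measure greater than $e^{-\beta B}\ge e^{-\eta^2B/2}$, and so does $\pi(I')$. Their Hamming distance is therefore less than $\eta B$.

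Consequently, there are $\phi,\phi'\in I'$ with $\phi'_j=\pi_j(\phi_j)$ outside fewer than $\eta B$ positions. In at least $(1-\eta-2\eta-\eta)B$ positions, the position is full and the two maps are matched to each other. The corresponding cells touch. ∎

### A.3 The hard instances

**Codewords.** We first choose $\mathcal C\subseteq\Omega$ with pairwise distances greater than $10\eta B$, such that $|\mathcal C|\ge n^{1-13\eta}/2$ and every cell contains at least $|\mathcal C|/(2\kappa_1)$ codewords.

Draw $T=\lceil n^{1-13\eta}\rceil$ independent uniform points, keeping each one that is farther than $10\eta B$ from all earlier points. A ball of that radius has at most $2^Bn^{10\eta}\le n^{11\eta}$ points. Given the past, the next point is kept and lies in a specified cell with probability at least
$$
1/\kappa_1-n^{-2\eta}\ge0.9/\kappa_1 .
$$
By binomial domination and a union bound, with probability $1-o(1)$ every cell receives at least $T/(2\kappa_1)$ kept points. Since $\kappa_1$ cells partition $\Omega$, we also have $T/2\le|\mathcal C|\le T$. Fix such a set $\mathcal C$. The intersection of a touching pair contains at most one codeword.

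**Sparse sums.** Let $r=\lceil6/\eta\rceil$ and $s=\lfloor n^{1-3\eta}\rfloor$. Take $r$ groups of $\lceil n^{1-2\eta}\rceil$ variables. Assign each cell $u$ a set $\tau(u)$ consisting of one independently and uniformly chosen variable from each group.

Suppose that among some $h\le s$ cells no variable occurs exactly once. Then at least half of their $rh$ choices repeat an earlier choice, an event of probability at most $2^{rh}n^{-\eta rh/2}$. There are at most $n^2$ cells, so the union bound is at most $\sum_{h\ge1}(2^r/n)^h=o(1)$. Fix an assignment for which this never happens.

Choose a constant $\gamma>0$ so small that $p=\lceil n^\gamma\rceil$ satisfies $p\le e^{\beta B}$ and $p^r\le n^\eta$ for large $B$. For an assignment $y$ of values in $\mathbb Z_p$ to all variables, let $y[u]$ be the sum of its values on $\tau(u)$. If $y$ is uniform, any $s$ of these sums are independent and uniform. This follows by repeatedly removing a cell that has a variable of its own.

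**Proposals and harms.** A proposal is a pair $(u,z)$, where $u$ is a cell and $z\in\mathbb Z_p^{\tau(u)}$. All gains equal one. There are $U\kappa_2$ proposals, where $\kappa_2=\kappa_1p^r\le n^{2\eta}$. Given $m$, take $B$ maximal with $n^{1+2\eta}\le m$ and pad with null proposals. Thus $m=\Theta(n^{1+2\eta})$.

We use the pairwise form (3). Distinct proposals $(u,z)$ and $(v,z')$ receive a fixed harm of one if any of the following holds:

- The cells $u$ and $v$ are disjoint.
- The labels $z$ and $z'$ disagree on a common variable.
- The cells touch and have no common codeword.

The hidden data consist of a *symbol* $\sigma_{\omega,u}\in\mathbb Z_p$ for each codeword $\omega$ and each cell $u\ni\omega$. Introduce a coordinate $(\omega,u,t)$ for each $t\in\mathbb Z_p$, active exactly when $t\ne\sigma_{\omega,u}$. Whenever $u$ and $v$ touch and contain the codeword $\omega$, add
$$
\zeta_{\omega,u,\sum z}+\zeta_{\omega,v,\sum z'}
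$$
to the harm between $(u,z)$ and $(v,z')$. Here $\sum z$ is the sum of the entries of $z$.

Every $f(S)$ is a known constant minus a known linear form in $\zeta$. Draw $\zeta$ as in Lemma 5 for these forms, with $\delta=1/12$. All nonzero harms are then at least one. We compare two distributions of the symbols.

**Random symbols give small gain.** In the *random* distribution, all symbols are independent and uniform.

Fix $\omega$ and $y$. The number of cells $u\ni\omega$ with $y[u]=\sigma_{\omega,u}$ is binomial with mean $U/p\ge n^{1-3\eta/2}$. There are only $\exp(O(n^{1-2\eta}\log n))$ pairs $(\omega,y)$. With probability $1-o(1)$, all these counts are therefore at most $2U/p$. Assume that this holds.

Consider an independent set of non-null proposals. Its labels are restrictions of a single $y$, and its cells are distinct and intersect pairwise. Let $I$ be this family of cells, and suppose $|I|>2U/p$. Since $p\le e^{\beta B}$, Lemma 10 applies.

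Every touching pair in $I$ contains a codeword, which is within $5\eta B$ of $\omega^\star$. All these codewords are thus equal to one $\omega$. If $u\in I$ touches another member of $I$, independence forces $u\ni\omega$ and $y[u]=\sigma_{\omega,u}$. There are at most $2U/p$ such cells. The other cells of $I$ contain no touching pair, so by Lemma 10 they also number at most $2U/p$. Hence, with probability $1-o(1)$,
$$
\max_S f(S)\le4U/p. \tag{5}
$$

**Planted symbols give a small fractional chromatic number.** In the *planted* distribution, select each codeword independently with probability $\nu=n^{3\eta}/|\mathcal C|$. For each selected $\omega$, draw an independent uniform $y^\omega$ and set $\sigma_{\omega,u}=y^\omega[u]$. All other symbols are independent and uniform.

For a selected $\omega$, the set
$$
I_\omega=\{(u,\,y^\omega|_{\tau(u)}):u\ni\omega\}
$$
is independent. Its cells intersect and its labels agree. Any touching pair in it has $\omega$ as its unique common codeword, and both associated coordinates are inactive.

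The number of sets $I_\omega$ containing a given proposal is binomial with mean at least
$$
\frac{|\mathcal C|}{2\kappa_1}\,\nu\,p^{-r}=\frac{n^{3\eta}}{2\kappa_2}\ge\frac{n^\eta}{2}.
$$
With probability $1-o(1)$, every non-null proposal lies in at least $n^{3\eta}/(4\kappa_2)$ of these sets, and there are at most $2n^{3\eta}$ sets. Giving them equal weights yields
$$
\chi_f(G)\le\kappa:=8\kappa_2\le m^\varepsilon. \tag{6}
$$

### A.4 Distinguishing the two distributions

Let $c=\gamma/2$, so that $m^c=o(p)$. Consider a $(\kappa,m^{-c}/\kappa)$-retaining coordinator of cost $q$. When (6) holds, with probability at least $2/3$ it returns a gain of at least
$$
m^{-c}\,U\kappa_2/\kappa=m^{-c}U/8>4U/p .
$$
Run it for at most $q$ evaluations. If it returns a set, evaluate that set and accept if the gain exceeds $4U/p$. By (5) and (6), the acceptance probabilities under the two distributions differ by at least $2/3-o(1)$. For the simulator from Lemma 5, they differ by at least $1/2-o(1)$.

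Answer a probe of $(\omega,u,t)$ by reading the symbol $\sigma_{\omega,u}$. Under the random distribution, a newly read symbol makes the probed coordinate active with conditional probability $1-1/p\ge1/2$. At most $q+1$ distinct active coordinates are probed. The expected number of symbols read is therefore at most $2(q+1)$. In particular, the expected number of codewords with more than $s$ symbols read is at most $2(q+1)/s$.

Under the planted distribution, condition on the selected codewords. Symbols of different codewords are independent, and any $s$ symbols of one codeword are independent and uniform. We can thus couple the two simulations until more than $s$ symbols of a selected codeword are requested. The selection is independent of the run on random symbols, so this event has probability at most $2\nu(q+1)/s$. Consequently,
$$
q+1\ \ge\ \Big(\frac14-o(1)\Big)\frac{s}{\nu}\ =\ \Omega(n^{2-19\eta})\ =\ \Omega(m^{2-23\eta}).
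$$
Since $\varepsilon=25\eta$, we have $q\ge m^{2-\varepsilon}$ for all sufficiently large $m$. ∎
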